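# The price of updating the score in time-uniform PAC prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set must be recalibrated whenever its underlying model is retrained. Time-uniform PAC prediction asks that, with high probability, none of these recalibrations undercovers. For a fixed score the cost of this requirement is an iterated logarithm. We determine the cost when the score keeps changing. Suppose that each score is calibrated against a reference set on a window of new observations, and that the two are expected to disagree on at most $m$ of them. For $m$ bounded away from zero, the optimal excess coverage at the $n$th update, counted in observations, is asymptotic to $\inf_{\gamma>0}\{\log n+m(\cosh\gamma-1)\}/\gamma$. This behaves like $\sqrt{2m\log n}$ for large $m$ and like $\log n/\log\log n$ for constant $m$. When $m$ is polynomially small, the excess stays bounded. Our procedures do not know $m$ and are valid for every learner, while our lower bounds apply even to procedures that know the learner. When no reference set is supplied, we find the optimal rate as a function of how recent the reported score must be.

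## 1 Introduction

Deployed models are usually retrained on the data they go on to observe. An analyst who reports prediction sets would like to use the newest model and to keep a coverage guarantee throughout. These wishes conflict. A new model has few observations on which it can honestly be checked, and every check is another opportunity for error.

Let $Z_1,Z_2,\dots$ be IID with law $\mu$. Scharfstein and Kuchibhotla (2026) call a sequence of prediction sets time-uniform probably approximately correct if

$$\mathbb P\big(\mu(\widehat C_t)\ge 1-\alpha\text{ for all }t\big)\ge1-\delta.\tag{TUPAC}$$

For sublevel sets of a fixed score, this is the problem of building a confidence sequence for a quantile. The excess coverage $\mu(\widehat C_t)-(1-\alpha)$ then has optimal order $\sqrt{\log\log t/t}$ (Howard and Ramdas, 2022; see also Avelin, 2023, and Hultberg et al., 2026).

The online algorithm of Scharfstein and Kuchibhotla allows the score to be learned from the stream. It freezes the score at geometrically spaced times, calibrates each frozen score from scratch, and divides $\delta$ according to a schedule fixed in advance. This suggests the question studied here: *if the score is replaced frequently, how much coverage must each replacement cost?* A union bound runs the $n$th calibration at an error level of about $\delta/n$, however little the model has changed.

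Several lines of work are related. Bian and Barber (2023) show that full conformal prediction and the jackknife+ lack PAC guarantees in general, and Liang and Barber (2025) recover such guarantees by assuming stability. Here stability affects only efficiency. Liang et al. (2026) treat scores trained online under a regret criterion, and Cheng et al. (2026) also study conformal prediction during sequential training. Comparing two models through their disagreements goes back to McNemar (1947), and Balachandran (2026) uses it to certify model updates. Feng et al. (2021) control errors over a sequence of updates, and Mania et al. (2019) show that similarity between models reduces multiplicity on a shared test set. Evaluating a model through a chain of earlier ones underlies recursive PAC-Bayes bounds (Wu et al., 2024) and the cram method of Jia et al. (2024), who leave anytime validity open. Spending error probability only on selected tests is the idea of Tarone (1990) and Tian and Ramdas (2021). We borrow paired comparisons, chains and selective spending from these works. To our knowledge, the optimal cost of an unending sequence of recalibrations has not been determined, even in order.

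The answer is expressed through

$$\Psi(m,\Lambda)=\inf_{\gamma>0}\frac{\Lambda+m(\cosh\gamma-1)}{\gamma}.$$

Let $m$ bound the expected number of observations in a window on which a new score disagrees with its reference set. Measure cost as excess coverage times window length. One update can be certified at cost $O(1+\sqrt m)$. If all updates must be correct simultaneously, the optimal cost of the $n$th has order $1+\Psi(m,\log n)$. For $m$ bounded away from zero, the leading constant is exactly one.

| Disagreements per window | Optimal cost of update $n$ | Order of its ratio to $1+\sqrt m$ |
|---|---|---|
| $m\gg\log n$ | $(1+o(1))\sqrt{2m\log n}$ | $\sqrt{\log n}$ |
| $m\asymp1$ | $(1+o(1))\log n/\log\log n$ | $\log n/\log\log n$ |
| $m\le n^{-a}$ for some $a>0$ | order $1$ | $1$ |

*Table 1: The penalty for time-uniformity is not monotone in the size of the updates.*

In the last two rows, McNemar's test with a union bound has the wrong order, since at level $1/n$ it cannot reject on fewer than $\log_2n$ disagreements.

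**Notation and assumptions.** Put $p=1-\alpha$ and $\sigma^2=\alpha(1-\alpha)$, with $\alpha,\delta\in(0,1)$ fixed. The $\sigma$-field $\mathcal F_s$ contains $Z_1,\dots,Z_s$ and any randomization used by time $s$, and is independent of later observations. A *learner* is any sequence of $\mathcal F_s$-measurable scores $R_s:\mathcal Z\to\mathbb R$. We take each score to have a continuous distribution under $\mu$. This costs nothing for validity: our algorithms use only orderings, ties can be broken with independent uniform variables, and ignoring the tie-breaker in a reported set only enlarges it. We write $A_s(v)$ for the sublevel set of $R_s$ with $\mu$-content $v$. A positive sequence $(a_n)$ is *regular* if $\max_{j\le n}a_j=O(a_n)$.

For $m,\Lambda>0$, differentiation gives

$$\Psi(m,\Lambda)=m\sinh\gamma,\qquad\text{where}\quad m(\gamma\sinh\gamma-\cosh\gamma+1)=\Lambda.\tag{1}$$

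The function $\Psi$ increases in both arguments, is homogeneous of degree one, and is at least $\sqrt{2m\Lambda}$. By (1), it is asymptotic to $\sqrt{2m\Lambda}$ as $\Lambda/m\to0$ and to $\Lambda/\log(\Lambda/m)$ as $\Lambda/m\to\infty$. Hence, uniformly over $m>0$ and $\Lambda\ge1$,

$$1+\Psi(m,\Lambda)\asymp\xi+\sqrt{m\xi},\qquad \xi=\xi(m,\Lambda):=1+\frac{\Lambda}{\log(e+\Lambda/m)}.\tag{2}$$

**Organization.** Section 2 assumes that reference sets are available. It gives one algorithm with the optimal order and another with the optimal constant. Section 3 builds the references from the stream itself. Section 4 contains the lower bounds, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Certifying updates against a reference set

Fix disjoint windows of time $W_j=(s_j,s_j+w_j]$, listed in increasing order. At time $s_j$ the analyst holds the score $R_{s_j}$ and an $\mathcal F_{s_j}$-measurable reference set $B_j$. At the end of the window the analyst outputs a sublevel set $\widehat C_j$ of $R_{s_j}$. Define the *disagreement* and the *cost* of update $j$ by

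$$m_j=w_j\,\mu\big(B_j\,\triangle\,A_{s_j}(\mu(B_j))\big),\qquad Y_j=w_j\{\mu(\widehat C_j)-\mu(B_j)\}.$$

The update *fails* if $Y_j<0$. Our goal is

$$\mathbb P(\text{no update fails})\ge1-\delta.\tag{3}$$

If every $B_j$ has content at least $1-\alpha$, then reporting the latest $\widehat C_j$ satisfies (TUPAC). For example, $B_j$ could be an incumbent set whose coverage is already established.

For one window $W=(s,s+w]$ with reference $B$, count the observations gained and lost at threshold $q$:

$$N^+(q)=\#\{i\in W:Z_i\notin B,\ R_s(Z_i)\le q\},\qquad N^-(q)=\#\{i\in W:Z_i\in B,\ R_s(Z_i)>q\}.$$

We say that $q$ *passes the test of strength $x$* if

$$\sqrt{N^+(q)}-\sqrt{N^-(q)}\ge\sqrt x.\tag{4}$$

This version of McNemar's test is monotone in $q$. If no threshold passes, the smallest passing threshold is understood to be $+\infty$.

Let $q^\circ$ be the unknown threshold at which the sublevel set has content $\mu(B)$. A failure requires many disagreements at $q^\circ$, so we would like to spend error probability only on windows where these occur. They cannot be observed. We use instead the *crossing number* $K=\max_q\min\{N^+(q),N^-(q)\}$. Since $N^+$ is nondecreasing and $N^-$ is nonincreasing,

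$$\min\{N^+(q^\circ),N^-(q^\circ)\}\le K\le\max\{N^+(q^\circ),N^-(q^\circ)\}.\tag{5}$$

> **Algorithm 1 (Charging).** Set $c_1=1$. For $j=1,2,\dots$:
>
> 1. Set $x_j=8+2\log(c_j^2/\delta)$.
> 2. Output $\widehat C_j$ using the smallest threshold that passes the test of strength $x_j$ on $W_j$.
> 3. If the crossing number on $W_j$ is at least $x_j/4$, *charge* the window by setting $c_{j+1}=c_j+1$. Otherwise set $c_{j+1}=c_j$.

**Theorem 2.1.** *For every distribution, learner and choice of references, the expected number of failures of Algorithm 1 is at most $\delta$. In particular, (3) holds. Suppose further that almost surely $m_j\le\bar m_j$ for all large $j$, where the $\bar m_j>0$ are deterministic and $\xi(\bar m_j,\log j)$ is regular. Then*

$$Y_n=O_{\mathbb P}\big(1+\Psi(\bar m_n,\log n)\big).$$

*Proof.* See Section A.1. The gains and losses at $q^\circ$ are symmetric, so the probability of a failure is at most $2e^{-x_j/2}$ times the probability of a charge. ∎

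Regularity holds, for instance, when $\bar m_j\asymp j^a(\log j)^b$ for any real $a$ and $b$.

Reaching the optimal constant takes one more idea. After a score has been replaced, later observations can still be used to estimate its disagreement. Algorithm 2 forecasts the next disagreement from these audits and sets its margin accordingly. A second test protects against wrong forecasts, and it needs to be corrected only for the updates whose forecasts are unconfirmed. Let

$$g_j=\big\lceil\log\{12(j+1)\log^2(j+1)/\delta\}\big\rceil,$$

so that $g_j\sim\log j$ and $\sum_je^{-g_j}\le\delta/4$.

> **Algorithm 2 (Auditing).** Assume that $w_j$ is nondecreasing. Let $K_i'$ be the crossing number of $R_{s_i}$ and $B_i$ on the longer window $(s_i,s_i+g_iw_i]$. The *audit* $\widetilde m_i=2(1+\sqrt{K_i'/g_i})^2$ is available by the start of $W_{i+g_i}$. For $j=1,2,\dots$:
>
> 1. Set $m_j^*=\max(\{1\}\cup\{\widetilde m_i:i+g_i\le j\})$ and $\widehat m_j=(1+1/g_j)m_j^*$.
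> 2. Set $c_j=1+\#\{i<j:\ i+g_i>j\text{ or }\widetilde m_i>\widehat m_i\}$.
> 3. Output $\widehat C_j$ using the smallest $q$ that, on $W_j$, satisfies $N^+(q)-N^-(q)\ge\Psi(\widehat m_j,g_j)$ and passes the test of strength $2g_{c_j}$.

**Theorem 2.2.** *Algorithm 2 satisfies (3) for every distribution, learner and choice of references. Suppose further that almost surely $m_j\le\bar m_j$ for all large $j$, where $(\bar m_j)$ is deterministic, positive, nondecreasing and of at most polynomial growth. Then*

$$Y_n\le(1+o_{\mathbb P}(1))\,\Psi(\bar m_n,\log n).$$

*Proof.* See Section A.2. Each audit that contradicts its forecast raises later forecasts by a definite factor. As a result, $c_n$ is only polylogarithmic in $n$. ∎

## 3 Online time-uniform PAC prediction with a recent score

We now remove the reference sets. Call $[2^k,2^{k+1})$ *epoch $k$*. A procedure has *lag* $(L_k)$ if, at each time $t$ in epoch $k$, it reports a sublevel set of $R_s$ for some $s\in[t-L_k,t]$. Write

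$$\mathcal E_t=\mu(\widehat C_t)-p,\qquad\lambda_t=\sqrt{2\sigma^2\log\log t/t}.$$

Since $\widehat C_t=A_s(p+\mathcal E_t)$, the excess $\mathcal E_t$ measures how much larger the reported set is than the oracle set of a recent score.

The idea is to calibrate an early score on almost the whole stream and then pass its guarantee to newer scores through windows of halving length. For $k\ge4$, let $M_k$ be the largest power of two not exceeding $2^k/\max(8,\log k)$. Let $L_k\in[2,2M_k]$ be a power of two, and define $I=I_k$ by $2^{I-1}L_k=M_k$. For $0\le i\le I$, a window of *depth $i$* has length $2^{i-1}L_k$ and endpoints that are multiples of this length. For $i<I$, its *parent* is the last window of depth $i+1$ that ends no later than it starts.

The *chain* of a time $t$ in epoch $k$ is $W^0,\dots,W^I$. Here $W^0$ is the last window of depth zero that ends by time $t$, and $W^{i+1}$ is the parent of $W^i$. Put $\ell_k=\log\{2^{k+3}k\log^2k/(\delta M_k)\}$, and note that $\ell_k\sim\log\log t$.

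> **Algorithm 3 (Online TUPAC with lag $L_k$).** Keep one copy of Algorithm 1 for each depth $i$ and each parity of $k$, with error level $\delta/\{8(i+1)^2\}$. Report $\mathcal Z$ for $t<16$. For $t$ in epoch $k\ge4$, write $W^I=(a,a+M_k]$ and proceed as follows, reusing the output of any window already processed for this epoch.
>
> 1. Set $n=a-M_k$ and $r=\lceil np+\sqrt{2n\sigma^2\ell_k}+\ell_k\rceil$. The *anchor* is the sublevel set of $R_{M_k}$ at the $r$th smallest of $R_{M_k}(Z_{M_k+1}),\dots,R_{M_k}(Z_a)$, or $\mathcal Z$ if $r>n$.
> 2. On $W^I$, take the anchor as reference and use the smallest threshold that passes the test of strength $2\ell_k$.
> 3. For $i=I-1,\dots,0$, process $W^i$ with its copy of Algorithm 1, taking the output of $W^{i+1}$ as reference.
> 4. Report the output of $W^0$.

Efficiency depends on how quickly the learner's sublevel sets move. Let $\Delta(s,s')=\sup_v\mu(A_s(v)\triangle A_{s'}(v))$, and consider the following conditions for a positive sequence $(\rho_k)$.

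**(A1)** $\sup_{s'\ge s}\Delta(s,s')=o_{\mathbb P}(1/\log\log s)$.

**(A2)** There are constants $C_0\ge1$ and $H\in[0,1)$ such that, almost surely, for all large $k$ and all $s,s'\in[2^{k-1},2^{k+1})$,

$$\Delta(s,s')\le C_0\,\rho_k\max\{1,|s-s'|/L_k\}^H.$$

Finally, set

$$\Lambda_k=\log(k2^k/L_k),\qquad\xi_k=\xi(\rho_kL_k,\Lambda_k),\qquad\kappa_k=\frac{1+\Psi(\rho_kL_k,\Lambda_k)}{L_k}.$$

**Theorem 3.1.** *Algorithm 3 has lag $(L_k)$ and satisfies (TUPAC) for every distribution and learner. If (A1) and (A2) hold and $(\xi_k)$ is regular, then, with $k$ the epoch of $t$,*

$$\mathcal E_t=(1+o_{\mathbb P}(1))\lambda_t+O_{\mathbb P}(\kappa_k).$$

*If $L_k=2M_k$, then (A1) alone gives $\mathcal E_t=(1+o_{\mathbb P}(1))\lambda_t$.*

*Proof.* See Section A.3. The bounds on the costs along a chain decay geometrically with depth. ∎

The last statement says that a score trained on $(1-o(1))t$ observations can be calibrated as accurately, to first order, as a score known in advance. Calibrating each score from scratch divides the observations between these two uses.

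Much shorter lags are often possible. If the scores have densities bounded by $b$, then $\Delta(s,s')\le4b\|R_s-R_{s'}\|_\infty$, because their quantiles differ by at most $\|R_s-R_{s'}\|_\infty$. Take $R_s(z)=|z-\bar Z_s|$ with Gaussian data, as in the online experiment of Scharfstein and Kuchibhotla before its change point. A Gaussian tail bound and the Borel–Cantelli lemma give (A1), and give (A2) with $H=1/2$ and $\rho_k=\sqrt{kL_k}/2^k$. For $L_k\le 2^{0.6k}$ we get $\kappa_k\asymp1/L_k$. Any such lag of larger order than $\sqrt{t/\log\log t}$ therefore has no first-order cost.

## 4 Lower bounds on the excess coverage

The procedures in this section are arbitrary. They may be randomized, know the learner, inspect its scores as functions, and reuse all past observations.

**Theorem 4.1.** *In the setting of Section 2, let $\bar m_j>0$ satisfy $(\bar m_j+\log j)/w_j\to0$, and let $\epsilon\in(0,1)$. There exist $c_0>0$, a deterministic learner, a family of distributions, and one reference set $B$ such that $\mu(B)=1-\alpha$ and $m_j\le\bar m_j$ for all $j$ throughout the family, and the following holds. Every procedure satisfying (3) on the family has, for some member,*

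$$\limsup_{n\to\infty}\mathbb P\big(Y_n\ge c_0\{1+\Psi(\bar m_n,\log n)\}\big)\ge1-\delta-\epsilon.$$

*If $\Psi(\bar m_n,\log n)\to\infty$, one can take $c_0=1-\epsilon$.*

*Proof.* See Section A.4. The learner repeatedly selects a feature about which the past data say nothing, so each update poses a new two-point testing problem. ∎

Thus the order in Theorem 2.1 and the constant in Theorem 2.2 cannot be improved. Both terms in Theorem 3.1 are also necessary.

**Theorem 4.2.** *Let $\rho_k\log k\to0$, $\rho_{k+1}\asymp\rho_k$, $k/L_k\to0$, and $\epsilon\in(0,1)$. For each statement below there are a learner and a family of distributions satisfying (A1) and (A2) such that every procedure with lag $(L_k)$ that satisfies (TUPAC) on the family obeys the statement for some member.*

*(a) $\limsup_t\mathbb P(\mathcal E_t\ge c_0\kappa_k)\ge1-\delta-\epsilon$, for a constant $c_0>0$.*

*(b) $\limsup_t\mathbb P(\mathcal E_t\ge(1-\epsilon)\lambda_t)\ge1-\delta$.*

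*Proof.* See Section A.5. Part (b) concerns a fixed score and follows the line of Farrell (1964) and Duchi and Haque (2024). We prove it to identify the constant in our setting. ∎

The optimal rate is therefore $\lambda_t+\kappa_k$. Since $\kappa_k\ge1/L_k$, a lag of smaller order than $\sqrt{t/\log\log t}$ rules out the iterated logarithm rate in each of these classes.

## 5 Discussion

The cost of repeated recalibration is governed jointly by the number of updates and by the number of observations on which each update changes a decision. The analyst can adapt to the second quantity without assuming anything about the learner for validity.

We obtain the exact constant when a reference set is supplied and the bound on the disagreement does not vanish. In the online problem, we obtain it when $\kappa_k=o(\lambda_t)$. In the remaining cases we determine only the order. The lower bounds are worst-case statements along a subsequence of times, and a particular learner may permit a smaller excess. We have not tuned the algorithms for small samples or evaluated them numerically. It would be useful to find the constant in front of $\kappa_k$, and to extend the results from coverage to general bounded losses, where the symmetry between gains and losses is lost.

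## References

Avelin, B. (2023). Sequential inductive prediction intervals. arXiv:2312.04950.

Balachandran, V. B. (2026). Pay only for disagreement: certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics* 17.

Cheng, C., Liang, R. and Barber, R. F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *Conference on Learning Theory*.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.

Feng, J., Emerson, S. and Simon, N. (2021). Approval policies for modifications to machine learning-based software as a medical device: a study of bio-creep. *Biometrics* 77.

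Howard, S. R. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli* 28.

Hultberg, B., Zachariah, D. and Ribeiro, A. H. (2026). Anytime-valid conformal risk control. arXiv:2602.04364.

Jia, Z., Imai, K. and Li, M. L. (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

Liang, J., Ren, Z. and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics* 53.

Mania, H., Miller, J., Schmidt, L., Hardt, M. and Recht, B. (2019). Model similarity mitigates test set overuse. *NeurIPS*.

McNemar, Q. (1947). Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika* 12.

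Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10.

Scharfstein, K. E. and Kuchibhotla, A. K. (2026). Time-uniform conformal and PAC prediction. arXiv:2602.06297.

Tarone, R. E. (1990). A modified Bonferroni method for discrete data. *Biometrics* 46.

Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. *Statistical Methods in Medical Research* 30.

Wu, Y.-S., Zhang, Y., Chérief-Abdellatif, B.-E. and Seldin, Y. (2024). Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. *NeurIPS*.

## Appendix A: Proofs of the main results

We use the following bounds of Okamoto (1958). For binomial $N$ and $y>0$,

$$\mathbb P\big(\sqrt N\ge\sqrt{\mathbb EN}+y\big)\le e^{-y^2},\qquad\mathbb P\big(\sqrt N\le\sqrt{\mathbb EN}-y\big)\le e^{-y^2}.\tag{6}$$

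### A.1 Proof of Theorem 2.1

We need one lemma about a single window and one about the counter. Write $D=N^+(q^\circ)+N^-(q^\circ)$. Given the past, $D$ is binomial with mean equal to the window's disagreement $m$.

**Lemma 1.** *Consider a window starting at $s$ and an $\mathcal F_s$-measurable strength $x>0$. Let $Y$ be the cost of the smallest passing threshold. Conditionally on $\mathcal F_s$:*

*(a) $\mathbb P(Y<0)\le\mathbb P(q^\circ\text{ passes})\le e^{-x/2}\,\mathbb P(D\ge x)$.*

*(b) If $x\ge8$, then $\mathbb P(D\ge x)\le2\,\mathbb P(K\ge x/4)$.*

*(c) For $y>0$ and $z=\sqrt x+2y$, we have $\mathbb P(Y>z^2+z\sqrt{2m})\le2e^{-y^2}$.*

**Lemma 2.** *Let $\bar m_j>0$ and $b_j\ge0$ be deterministic, and let $u\ge4\max_{j\le n}\xi(\bar m_j,b_j)$. The counter of Algorithm 1 satisfies*

$$c_n\le1+e^u+\#\{j:m_j>\bar m_j\}+V,\qquad\text{where } V\ge0\text{ and }\ \mathbb EV\le e^u\sum_je^{-3b_j}.$$

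We first deduce the theorem. By Lemma 1(a,b), the expected number of failures is at most

$$\mathbb E\sum_j2e^{-x_j/2}\,\mathbb 1\{W_j\text{ is charged}\}\le\sum_{c\ge1}\frac{2e^{-4}\delta}{c^2}\le\delta,$$

since at most one window is charged at each value of the counter. In particular, $Y_n\ge0$ for all large $n$ almost surely.

Write $\xi=\xi(\bar m_n,\log n)$. Lemma 2 with $b_j=\log j$, regularity and Markov's inequality give $x_n=O_{\mathbb P}(\xi)$. Lemma 1(c) then gives $Y_n=O_{\mathbb P}(\xi+\sqrt{\bar m_n\xi})$, and (2) finishes the argument. ∎

*Proof of Lemma 1.* The two parts of $B\triangle\{R_s\le q^\circ\}$ have equal mass. Given $D$, the difference $S=N^+(q^\circ)-N^-(q^\circ)$ is therefore a sum of $D$ independent symmetric signs.

(a) If $Y<0$, the chosen threshold is below $q^\circ$, so $q^\circ$ passes. This forces $D\ge x$ and

$$S\ge\sqrt x\,\big(\sqrt{N^+(q^\circ)}+\sqrt{N^-(q^\circ)}\big)\ge\sqrt{xD}.$$

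Apply Hoeffding's inequality conditionally on $D$.

(b) On $\{D\ge x\}$, Chebyshev's inequality gives $\mathbb P(|S|>D/2\mid D)\le4/D\le1/2$. If $|S|\le D/2$, both counts are at least $D/4$, and (5) gives $K\ge x/4$.

(c) Let $u=z^2+z\sqrt{2m}$. There is nothing to prove if $\mu(B)+u/w\ge1$. Otherwise choose $q>q^\circ$ with content $\mu(B)+u/w$. Then $b:=\mathbb EN^-(q)\le m/2$, and $\mathbb EN^+(q)=b+u\ge(\sqrt b+z)^2$. By (6), with probability at least $1-2e^{-y^2}$ the left side of (4) is at least $z-2y=\sqrt x$. On that event $q$ passes, so $Y\le u$. ∎

*Proof of Lemma 2.* Since $x_j\ge4\log c_j$, at most $e^u$ windows are charged while $x_j\le4u$. By (5), every other charged window has $D_j\ge u$. Let $V$ count the $j<n$ with $D_j\ge u$ and $m_j\le\bar m_j$. When $m_j\le\bar m_j$, the conditional expectation of $e^{\gamma D_j}$ is at most $\exp\{\bar m_j(e^\gamma-1)\}$ for $\gamma\ge0$. Choosing $e^\gamma=1+b_j/\bar m_j$ yields

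$$\mathbb P(D_j\ge u,\ m_j\le\bar m_j)\le e^{b_j-u\log(1+b_j/\bar m_j)}\le e^{u+b_j-u\log(e+b_j/\bar m_j)}\le e^{u-3b_j}.$$

Summing over $j$ proves the claim. ∎

### A.2 Proof of Theorem 2.2

Given $\mathcal F_{s_i}$, (5) places $K_i'$ between two binomial variables, each with mean $g_im_i/2$. By (6) with $y=\sqrt{g_i}$, each of the inequalities

$$\sqrt{m_i}\le\sqrt{\widetilde m_i}\le\sqrt{m_i}+2\sqrt2\tag{7}$$

fails with probability at most $2e^{-g_i}$.

*Validity.* With probability at least $1-\delta/2$, we have $\widetilde m_i\ge m_i$ for all $i$. Call this event $G$. Call update $j$ *underestimated* if $m_j>\widehat m_j$, which is an $\mathcal F_{s_j}$-measurable event. If an update fails, then $q^\circ$ meets both conditions in Step 3.

For $S=N^+(q^\circ)-N^-(q^\circ)$ on $W_j$,

$$\mathbb E[e^{\gamma S}\mid\mathcal F_{s_j}]=\Big\{1+\frac{m_j}{w_j}(\cosh\gamma-1)\Big\}^{w_j}\le e^{m_j(\cosh\gamma-1)}.$$

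By the definition of $\Psi$, an update that is not underestimated fails with conditional probability at most $e^{-g_j}$. These updates contribute at most $\delta/4$ in total.

Let $c_j'$ count the underestimated updates among $1,\dots,j$. It is $\mathcal F_{s_j}$-measurable. On $G$, every earlier underestimated update is counted in Step 2, so $c_j\ge c_j'$. Hence, on $G$, the failure of an underestimated update $j$ implies that $q^\circ$ passes the test of strength $2g_{c_j'}$. By Lemma 1(a), the latter event has conditional probability at most $e^{-g_{c_j'}}$. Distinct underestimated updates have distinct values of $c_j'$, so they contribute at most $\delta/4$. Adding the three bounds proves (3).

*Cost.* Write $\Psi_n=\Psi(\bar m_n,\log n)$. By (7) and the Borel–Cantelli lemma, there is an almost surely finite $\Gamma$ with $m_n^*\le(\sqrt{\bar m_n}+\Gamma)^2$ for all $n$. It follows that

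$$\Psi(\widehat m_n,g_n)\le(1+o(1))\Psi_n\quad\text{almost surely}.\tag{8}$$

Indeed, if $\bar m_n\to\infty$, this follows from the monotonicity and homogeneity of $\Psi$. If $\bar m_n$ is bounded, both sides are asymptotic to $\log n/\log\log n$.

Next we bound $c_n$. At most $g_n$ audits are pending. Sort the completed audits with $\widetilde m_i>\widehat m_i$ by the residue of $i$ modulo $g_n$. If $i<i'$ lie in the same class, then $m_{i'}^*\ge\widetilde m_i>(1+1/g_n)m_i^*$. The same holds with $n$ in place of $i'$. Each class therefore has at most $\log m_n^*/\log(1+1/g_n)$ members. Thus $c_n=O(\log^3n)$ and $g_{c_n}=O(\log\log n)$ almost surely.

The reported threshold is the larger of those required by the two conditions in Step 3. By Lemma 1(c), the second condition costs at most $O_{\mathbb P}(\log\log n+\sqrt{\bar m_n\log\log n})$. This is $o_{\mathbb P}(\Psi_n)$, because $\Psi_n\ge\sqrt{2\bar m_n\log n}$ and $\bar m_n\ge\bar m_1>0$.

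For the first condition, fix $\epsilon>0$ and consider the threshold with content $\mu(B_n)+(1+\epsilon)\Psi_n/w_n$. If this number exceeds one, the desired bound is automatic. Otherwise, at this threshold $N^+-N^-$ has conditional mean $(1+\epsilon)\Psi_n$ and conditional variance at most $(1+\epsilon)\Psi_n+m_n=o(\Psi_n^2)$. By (8) and Chebyshev's inequality, the first condition holds there with probability tending to one. ∎

### A.3 Proof of Theorem 3.1

*The windows.* The window $W^0$ starts after $t-L_k$, which gives the lag. A window of length $w$ starts at most $3w$ after its parent starts. Summing along the chain gives $a>t-3M_k>2^{k-1}$. All windows used for epoch $k$ thus lie in $(2^{k-1},2^{k+1})$. In particular, the windows handled by any one copy of Algorithm 1 are disjoint and ordered. Each reference is determined by the time its window starts, so the results of Section 2 apply.

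*Validity.* Epoch $k$ uses at most $2^{k+1}/M_k$ anchors, and as many windows of depth $I$. An anchor has content below $p$ with probability at most $\mathbb P(\mathrm{Bin}(n,p)\ge r)\le e^{-\ell_k}$, by Bernstein's inequality. Lemma 1(a) gives the same bound for a failure at depth $I$. By Theorem 2.1, the expected number of errors of any kind is at most

$$2\sum_{k\ge4}\frac{\delta}{4k\log^2k}+2\sum_{i\ge0}\frac{\delta}{8(i+1)^2}\le\delta.$$

If there is no error, content starts at $p$ or more and never decreases along a chain. This proves (TUPAC). It also shows that, almost surely, all costs are nonnegative from some epoch onward.

The excess $\mathcal E_t$ equals the excess of the anchor plus the increases in content along the chain. We treat these in turn.

*The anchor.* For large $t$, its content has the $\mathrm{Beta}(r,n+1-r)$ distribution, whose variance is at most $1/n$. Since $n\sim t$ and $\ell_k\sim\log\log t$, its excess is $(1+o_{\mathbb P}(1))\lambda_t$.

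*Depth $I$.* By (A1), the disagreement is at most $M_k\Delta(M_k,a)=o_{\mathbb P}(M_k/\log k)$. Lemma 1(c) bounds the increase in content by $O_{\mathbb P}(\log k/M_k)+o_{\mathbb P}(M_k^{-1/2})$. This is $o_{\mathbb P}(\lambda_t)$ because $M_k\asymp t/\log k$. If $L_k=2M_k$, then $I=0$, and the last claim of the theorem follows.

*Depths $i<I$.* By (A2), a window of depth $i<I_{k'}$ in epoch $k'$ has disagreement at most

$$\bar m_{k',i}=C_0\,2^{i(1+H)}\rho_{k'}L_{k'},$$

with an almost surely finite total number of exceptions over all depths and epochs. For $b\ge1$ we have $\xi(bm,\Lambda)\le(1+\log b)\,\xi(m,\Lambda)$, since $\log(e+y)\le(1+\log b)\log(e+y/b)$. Regularity therefore provides a constant $C$ such that

$$u_i:=C(i+1)\xi_k\ge4\max_{k'\le k}\xi(\bar m_{k',i},\Lambda_{k'}).$$

Apply Lemma 2 to the copy that handles $W^i$, taking $b_j=\Lambda_{k'}$ for its windows in epoch $k'$. There are at most $4e^{\Lambda_{k'}}/k'$ such windows, and $e^{\Lambda_{k'}}\ge k'$, so $\sum_je^{-3b_j}\le1$. By Markov's inequality, with probability at least $1-2/\tau$ the variables $V=V_i$ satisfy $V_i\le\tau(i+1)^2e^{u_i}$ for all $i<I$. Hence the strengths used on the chain are at most $O_{\mathbb P}(1)(i+1)\xi_k$, uniformly in $i$.

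Now apply Lemma 1(c) to $W^i$ with $y=\tau\sqrt{i+1}$. The exceptional probabilities sum to at most $2\sum_ie^{-\tau^2(i+1)}$, which tends to zero as $\tau\to\infty$. The total increase in content over these depths is thus at most

$$\frac{O_{\mathbb P}(1)}{L_k}\sum_{i\ge0}2^{-i}\Big\{(i+1)\xi_k+\sqrt{(i+1)\,\xi_k\,2^{i(1+H)}\rho_kL_k}\Big\}.$$

The series converges because $H<1$. By (2), the expression is $O_{\mathbb P}(\kappa_k)$. ∎

### A.4 Proof of Theorem 4.1

We begin with a general construction. For each sufficiently large $j$, suppose we are given a function $r_j(x,J)$ and two conditional laws $\nu_j^\pm(\cdot\mid x)$ for a feature $J\in\{-1,0,1\}$. The two laws have the same support and satisfy

$$\nu_j^+(0\mid x)=\nu_j^-(0\mid x)>0.$$

For an array of signs $\theta=(\theta_{j,l})$, let $\mu_\theta$ be the law of $Z=(X,(J_{j,l})_{j,l})$. Here $X$ is uniform on $[0,1]$ and, given $X$, the features are independent with $J_{j,l}\sim\nu_j^{\theta_{j,l}}(\cdot\mid X)$. The reference is $B=\{X\le p\}$.

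The learner starts with the score $X$. At time $s_j$ it finds the smallest $l=l_j$ for which $J_{j,l}$ has been zero in every observation so far. Such an $l$ exists almost surely. It then uses the score $r_j(X,J_{j,l_j})$ until time $s_{j+1}$.

Let $F_j^\pm$ be the distribution function of $r_j(X,J)$ under $\nu_j^\pm$, and put

$$d_j=\inf\{F_j^-(q)-p:\ F_j^+(q)\ge p\}.$$

Let $\mathcal L_j$ be the log-likelihood ratio of $\nu_j^-$ to $\nu_j^+$ on $w_j$ independent copies of $(X,J)$. Write $\mathbb P^-$ for its law under $\nu_j^-$.

**Lemma 3.** *Let $\eta\in(0,1)$, and suppose that $\sum_je^{-b_j}=\infty$ and $\limsup_j\mathbb P^-(\mathcal L_j>b_j)\le\eta$. Every procedure satisfying (3) for all $\theta$ has, for some $\theta$,*

$$\limsup_j\mathbb P_\theta(Y_j\ge w_jd_j)\ge1-\delta-2\eta.$$

We apply the lemma with $\eta=\epsilon/2$ and $b_j=\log j$, and prove it afterwards. Drop the index $j$, and write $m=\bar m_j$, $\rho=m/w$ and $\Lambda=b_j$. The calculations below use only $\Lambda\to\infty$ and $(m+\Lambda)/w\to0$.

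The following observation controls disagreements.

(∗) If a score equals a strictly increasing function of $X$ outside an event of probability $\beta$, then its sublevel set of content $v$ differs from $\{X\le v\}$ by mass at most $2\beta$.

To see this, note that the sublevel set differs from some $\{X\le v'\}$ by mass at most $\beta$, and hence $|v-v'|\le\beta$.

*First construction, for $\Psi(m,\Lambda)\to\infty$.* Put $\Lambda'=(1-\eta)\Lambda$, and let $\gamma$ solve (1) with $\Lambda'$ in place of $\Lambda$. Under both laws, $J=0$ with conditional probability $1/2$. The conditional probability of $J=1$ is as follows, and $J=-1$ takes the remainder.

| | $x\le p$ | $x>p$ |
|---|---|---|
| $\nu^+$ | $\rho/(2p)$ | $\rho/\{2(1-p)\}$ |
| $\nu^-$ | $\rho e^{-\gamma}/(2p)$ | $\rho e^{\gamma}/\{2(1-p)\}$ |

These probabilities tend to zero, since $\rho\cosh\gamma\le\{m+\Psi(m,\Lambda)\}/w$ and $\Psi(m,\Lambda)\le m+\Lambda$. Define

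$$r(x,J)=\begin{cases}x,&x\le p,\ J\ne1,\\ x+1,&x>p,\ J=1,\\ x+2,&x\le p,\ J=1,\\ x+3,&x>p,\ J\ne1.\end{cases}$$

The disagreement with $B$ is $m$ under $\nu^+$ and $me^{-\gamma}$ under $\nu^-$. Also, $F^+(q)\ge p$ exactly when $q\ge2$, and $F^-(2)=p+\rho\sinh\gamma$. Thus

$$wd=\Psi(m,\Lambda')\ge(1-\eta)\Psi(m,\Lambda).$$

An observation with $J=1$ contributes $\gamma$ to $\mathcal L$ if $X>p$, and $-\gamma$ otherwise. The two conditional probabilities of $J=-1$ are eventually at least $1/4$ and differ by $O(\rho\sinh\gamma)$. Applying $a\log(a/b)\le(a-b)+(a-b)^2/b$ to them, we obtain

$$\mathbb E^-\mathcal L\le m\gamma\sinh\gamma-m(\cosh\gamma-1)+O(w\rho^2\sinh^2\gamma),$$

$$\operatorname{Var}^-\mathcal L\le m\gamma^2\cosh\gamma+O(w\rho^2\sinh^2\gamma).$$

Since $\cosh\gamma-1\le\frac12\gamma\sinh\gamma$, equation (1) gives $m\gamma\sinh\gamma\le2\Lambda'$. This has three consequences:

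- $w\rho^2\sinh^2\gamma\le2\Lambda'\rho\cosh\gamma=o(\Lambda)$.
- $\gamma\le2\Lambda'/\Psi(m,\Lambda')=o(\Lambda)$.
- $m\gamma^2\cosh\gamma\le2\Lambda'\gamma\coth\gamma\le2\Lambda'(1+\gamma)=o(\Lambda^2)$.

So $\mathcal L$ has mean at most $(1-\eta+o(1))\Lambda$ and variance $o(\Lambda^2)$. Hence $\mathbb P^-(\mathcal L>\Lambda)\to0$.

*Second construction, for $m<\Lambda$.* Put $\xi=\xi(m,\Lambda)$, $h=\eta\xi/(8w)$ and $\omega=m/(4\Lambda)<1/4$. Since $h\to0$, the band $(p-h,p+h)$ eventually lies in $[0,1]$. Outside the band, set $J=0$. Inside it, $\nu^\pm$ gives probability $1-2\omega$ to $J=\pm1$ and probability $\omega$ to each other value. Let

$$r(x,J)=x+\tfrac12J\,(h-|x-p|)_+.$$

This is strictly increasing in $x$ for each $J$. Under $\nu^\pm$, the score equals $r(X,\pm1)$ outside an event of probability $4h\omega$. By (∗), its sublevel sets are within $8h\omega\le\rho$ of those of $X$, where we used $\xi\le2\Lambda$.

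We have $r(x,\pm1)\le p$ exactly when $x\le p\mp h/3$. Therefore $F^\pm(p)=p\mp h(1-3\omega)/3$, and $wd\ge wh/12=\eta\xi/96$. When $m<\Lambda$ we have $m=O(\xi)$, so (2) shows that $wd$ is at least a constant multiple of $1+\Psi(m,\Lambda)$.

Let $N$ be the number of the $w$ observations that fall in the band. Then

$$\mathcal L\le N\log(4\Lambda/m)\le3N\log(e+\Lambda/m).$$

Thus $\mathcal L>\Lambda$ requires both $N\ge1$ and $3N>\xi-1$, and hence $N>\xi/4$. Since $\mathbb EN=2hw=\eta\xi/4$, Markov's inequality gives $\mathbb P^-(\mathcal L>\Lambda)\le\eta$.

To prove the first claim of the theorem, use the first construction at the indices with $m\ge\Lambda$ and the second at the others. If $\Psi(\bar m_j,\log j)\to\infty$, use the first throughout. Then eventually $w_jd_j\ge(1-\epsilon)\{1+\Psi(\bar m_j,\log j)\}$. In either case Lemma 3 gives the conclusion. ∎

*Proof of Lemma 3.* Draw the signs independently, each positive with probability $\eta$. Let $\mathbb Q$ be the joint law of the signs, the data and the procedure's randomization. Write $\vartheta_j=\theta_{j,l_j}$, and evaluate $\mathcal L_j$ on the selected feature in $W_j$. Let $\mathcal G_j$ be generated by the data through the end of $W_j$, the randomization, and the signs $\theta_{i,l}$ with $i<j$.

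Given the observed values of $X$, the pairs consisting of a sign and its column of feature values are independent. The index $l_j$ is a function of the data. The first $s_j$ entries of the selected column are zero, and so have likelihood ratio one. Consequently

$$\frac{\mathbb Q(\vartheta_j=+\mid\mathcal G_j)}{\mathbb Q(\vartheta_j=-\mid\mathcal G_j)}=\frac{\eta}{1-\eta}\,e^{-\mathcal L_j}.$$

Let $\widehat q_j$ be the reported threshold. Let $E_j$ be the event that no earlier update has failed and $F_j^+(\widehat q_j)<p$. Then $E_j\in\mathcal G_j$, and on $E_j\cap\{\vartheta_j=+\}$ the first failure occurs at update $j$. Therefore

$$\delta\ge\sum_j\mathbb Q(E_j,\ \vartheta_j=+)\ge\eta\sum_je^{-b_j}\,\mathbb Q(E_j,\ \vartheta_j=-,\ \mathcal L_j\le b_j).$$

The probabilities in the last sum must have limit inferior zero.

Given all the signs and the data through $s_j$, the selected feature has law $\nu_j^{\vartheta_j}$ on the window. Hence $\mathbb Q(\vartheta_j=-,\ \mathcal L_j>b_j)\le\eta+o(1)$. Also, an earlier failure has probability at most $\delta$, and $\mathbb Q(\vartheta_j=+)=\eta$. Combining these facts gives

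$$\limsup_j\mathbb Q\big(\vartheta_j=-,\ F_j^+(\widehat q_j)\ge p\big)\ge1-\delta-2\eta.$$

On this event $Y_j\ge w_jd_j$. By the reverse Fatou lemma, the prior mean of $\limsup_j\mathbb P_\theta(Y_j\ge w_jd_j)$ is at least $1-\delta-2\eta$. Some $\theta$ therefore attains this bound. ∎

### A.5 Proof of Theorem 4.2

*Part (a).* In epoch $k$, take windows of length $L_k$ starting at $s=2^k+2iL_k$, for $0\le i<2^k/(2L_k)$. Use the learner of Section A.4 with $m=\rho_kL_k$ and $\Lambda=\Lambda_k$. Choose the first construction when $m\ge\Lambda$ and the second otherwise. Our hypotheses give $\Lambda\to\infty$ and $(m+\Lambda)/L_k\to0$, as those constructions require.

In the first construction, $m\gamma^2\le2\Lambda'\le2m$, so $\gamma\le\sqrt2$. By (∗), its sublevel sets are within $2\rho_k\cosh\gamma\le5\rho_k$ of those of $X$. In the second construction they are within $\rho_k$. Thus $\Delta(s,s')\le5(\rho_k+\rho_{k'})$ for $s$ in epoch $k$ and $s'$ in epoch $k'$. This gives (A1), and gives (A2) with $H=0$.

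The score is constant on $[s,s+L_k]$. At time $s+L_k$, a procedure with lag $(L_k)$ must therefore report a sublevel set of $R_s$. If it satisfies (TUPAC), these reports satisfy (3). The sum of $e^{-\Lambda_k}$ over all windows is $\sum_k1/(2k)=\infty$. Lemma 3 applies with $\eta=\epsilon/2$ and $d_j\ge c_0\kappa_k$, which proves (a).

*Part (b).* Let $R_s(z)=z$ for all $s$, so that $\Delta=0$. Consider the densities

$$f_\theta(z)=\sigma^2\exp\big\{-(z-\theta)(p-\mathbb 1\{z<\theta\})\big\},$$

with distribution functions $F_\theta$. The $p$-quantile of $F_\theta$ is $\theta$, and $F_0(a)-p\sim\sigma^2a$ as $a\downarrow0$. The log-likelihood ratio of $f_\theta$ to $f_{\theta+a}$ is at most $a$ in absolute value. Its mean under $f_\theta$ is $\int_0^a\{F_0(u)-p\}\,du\le\sigma^2a^2/2$.

Fix $c\in(1-\epsilon,1)$, and put $t_j=j!$ and $a_j=c\sqrt{2\log j/(\sigma^2t_j)}$. On $t_j$ observations, the log-likelihood ratio of $f_\theta$ to $f_{\theta+a_j}$ has mean at most $c^2\log j$ and variance $O(\log j)$. It is therefore at most $\log j$ with $\mathbb P_\theta$-probability $1-o(1)$. On $t_{j-1}$ observations, Pinsker's inequality shows that the two laws are within $o(1)$ in total variation. Both statements are uniform in $\theta$.

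Let $\widehat q_t$ be the reported threshold, and let $E_j(u)$ be the event that $j$ is the first index with $\widehat q_{t_j}<u$. By (TUPAC), $\sum_j\mathbb P_u(E_j(u))\le\delta$ for every $u$. Put $\beta_j(\theta)=\mathbb P_\theta(\widehat q_{t_j}<\theta+a_j)$. Validity at $\theta+a_j$ and the total variation bound give

$$\mathbb P_\theta\big(E_j(\theta+a_j)\big)\ge\beta_j(\theta)-\delta-o(1).$$

A change of measure then gives

$$\mathbb P_{\theta+a_j}\big(E_j(\theta+a_j)\big)\ge j^{-1}\{\beta_j(\theta)-\delta-o(1)\}.$$

Integrate over $\theta\in[0,1]$ and sum over the $j$ with $a_j\le1$. The left side totals at most $\int_0^2\sum_j\mathbb P_u(E_j(u))\,du\le2\delta$. Since $\sum_j1/j$ diverges, $\liminf_j\int_0^1\beta_j(\theta)\,d\theta\le\delta$. By Fatou's lemma, some $\theta$ has $\liminf_j\beta_j(\theta)\le\delta$.

Finally, $\widehat q_{t_j}\ge\theta+a_j$ implies $\mathcal E_{t_j}\ge F_0(a_j)-p$. This is asymptotic to $c\lambda_{t_j}$ because $\log\log t_j\sim\log j$, which proves (b). ∎
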